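# Geometric Ergodicity of Gradient-based Learning in Games without Strong Monotonicity

Claude

*Autonomous unpublished manuscript*

Abstract— **We study the *stochastic projected gradient* (SPG) algorithm with a constant step-size. In strongly monotone games, its law is known to converge geometrically to a unique invariant measure, even if the noise has no density. We show that strong monotonicity is not needed. For small step-sizes, the same conclusion holds in every cocoercive game with a continuously differentiable gradient field, provided that the feedback is cocoercive in mean square and does not vanish along a flat direction at an equilibrium. The noise may be finitely supported, and the equilibria may be degenerate or form a continuum. Our general hypotheses also contain the strongly monotone case. For smooth games with step-size γ, the relaxation time is O(γ⁻⁶), however flat the game is. For congestion-type games on polytopes it is O(γ⁻²), which is optimal whenever the equilibrium is not unique. Finally, after almost every linear perturbation of the payoffs, the invariant measure is unique without any smoothness or non-degeneracy condition.**

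## I. Introduction

Gradient steps of a fixed size are a standard way for interacting agents to adapt to noisy feedback. With constrained actions, they take the form of the *stochastic projected gradient* update

$$X_{n+1}=\Pi(X_n+\gamma V_n),\tag{SPG}$$

where $X_n$ is the action profile, $V_n$ the gradient feedback, $\gamma$ the step-size and $\Pi$ the Euclidean projection.

Since the noise is never damped, one studies the law of $X_n$. Lotidis, Mertikopoulos, Bambos and Blanchet [1] proved that, in a *strongly monotone* game, this law converges geometrically in Wasserstein distance to a unique invariant measure concentrated near the equilibrium. Their theorem requires no density for the noise, so it applies to feedback sampled from a finite dataset.

Strong monotonicity fails, however, when payoffs depend only on aggregate loads, when the Jacobian is singular at an equilibrium, or when there are several equilibria. A single step then need not contract, and with discrete noise there may be no minorization condition either. We therefore ask:

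*Does gradient-based learning still forget its initialization geometrically fast when the game has flat directions and the noise has no density?*

**Our contributions and related work:** We answer this question positively for cocoercive games.

1) Theorem 1 proves uniqueness, geometric convergence and concentration for small step-sizes, under hypotheses strictly weaker than those of [1]. In strongly monotone games, it returns the step-size range and the rate of [1].
2) Theorem 2 bounds the relaxation time polynomially in $1/\gamma$, with the optimal exponent for congestion-type games on polytopes.
3) Theorem 3 proves uniqueness for generic payoffs, with no smoothness or non-degeneracy assumption and no further restriction of the step-size.

Earlier geometric rates use strong convexity or monotonicity [1], [2], a density component in the noise [3], or Gaussian noise [4]. The closest results without these assumptions concern isolated flat minima. Qu, Blanchet and Glynn [5] treat a one-dimensional example. Zhang, Mao and Mukherjee [6] obtain the contraction factor $1-c\gamma^{m-1}$ for convex objectives with Hessian of order $|x|^{m-2}I$, and for coordinate-separable analogues. Their setting is unconstrained and allows Markovian noise, which we do not cover. On the other hand, we need no potential, isolated solution, isotropy or finite order of flatness.

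For random averaged maps, Hermer, Luke and Sturm prove convergence to an invariant measure that may depend on the initialization [7]. They obtain rates by assuming metric subregularity of the Markov operator [8]. Last-iterate guarantees for cocoercive games [9] concern approximation of equilibria rather than ergodicity. Synchronization by noise is also known in other settings, such as planar reflected Brownian motion [10] and random homeomorphisms in dimension one [11].

We borrow the idea of integrating infinitesimal contraction along curves from [5], [12], and tilting the noise is a classical device. Our argument combines them as follows. If nearby trajectories fail to approach each other, the drift along their separation is almost constant. A small tilt of the noise then carries the process farther than the diameter of the action space, which is impossible.

**Paper outline:** Section II collects preliminaries and Section III states our assumptions. Section IV contains the results and their proofs. Section V gives examples that delimit them.

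## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|Y\|=\mathbb E[|Y|^2]^{1/2}$.

***Continuous games:*** Each player $i=1,\dots,N$ has a compact convex action set $\mathcal X_i$ and a payoff $u_i$. We set $\mathcal X=\prod_i\mathcal X_i\subset\mathbb R^d$ and $v=(\nabla_{x_i}u_i)_i$. The diameter of $\mathcal X$ is $D$, and its normal cone at $x$ is $\mathrm{NC}(x)$.

We assume that $\mathcal X$ has nonempty interior. This loses no generality: one can work in its affine hull and project all gradients onto the corresponding linear space, without changing the iterates.

***Cocoercive games:*** The game is *cocoercive* with constant $\ell>0$ if

$$|v(x)-v(y)|^2\le \ell\,\langle v(x)-v(y),y-x\rangle\quad\text{for all }x,y\in\mathcal X.\tag{1}$$

It is *$\lambda$-strongly monotone modulo a subspace* $\mathcal S$, where $\lambda>0$, if for all $x,y\in\mathcal X$,

$$v(x)-v(y)\perp\mathcal S,\qquad \langle v(x)-v(y),y-x\rangle\ge\lambda\operatorname{dist}(x-y,\mathcal S)^2.\tag{2}$$

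Strong monotonicity is the case $\mathcal S=\{0\}$. Both (1) and (2) hold for congestion-type fields $v(x)=A^\top h(Ax)+c$ with $h$ Lipschitz and strongly monotone, taking $\mathcal S=\ker A$. From now on, (1) is in force.

***Nash equilibria:*** The equilibria form the nonempty compact set $\mathcal X^*$ of points $x^*$ such that $\langle v(x^*),x-x^*\rangle\le0$ for all $x\in\mathcal X$. Fix $x^*\in\mathcal X^*$ and put

$$\phi(x)=\langle v(x),x^*-x\rangle=\langle v(x)-v(x^*),x^*-x\rangle+\langle v(x^*),x^*-x\rangle.\tag{3}$$

Both terms are nonnegative. If $\phi(x)=0$, then (1) gives $v(x)=v(x^*)$, and hence $\langle v(x),y-x\rangle=\langle v(x^*),y-x^*\rangle\le0$ for all $y\in\mathcal X$. Thus $\phi$ is continuous, nonnegative and positive outside $\mathcal X^*$.

***Flat directions:*** Let $\mathcal T$ be the set of all limits

$$(x,z,b)=\lim_{k\to\infty}\Big(x_k,\ \frac{y_k-x_k}{t_k},\ \frac{v(y_k)-v(x_k)}{t_k}\Big),\qquad x_k,y_k\in\mathcal X,\quad t_k\downarrow0.$$

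This is the graph of the strict derivative of $v$, and it is closed by a diagonal argument. We call $(x,w)$ a *flat pair* if $|w|=1$ and $(x,w,0)\in\mathcal T$. Flat pairs are explicit in two cases.

- Suppose $v$ is $C^1$, with Jacobian $J$. Then $\mathcal T=\{(x,z,J(x)z)\}$, so flatness means $J(x)w=0$. By (1), the matrix $I+(2/\ell)J(x)$ has operator norm at most one. So does its transpose, which gives
$$|J(x)^\top z|^2\le-\ell\,\langle J(x)z,z\rangle.\tag{4}$$
- Suppose (2) holds. Then $b\perp\mathcal S$ and $-\langle b,z\rangle\ge\lambda\operatorname{dist}(z,\mathcal S)^2$ on $\mathcal T$. Also, (1) shows that $v$ is constant along $\mathcal S$. The flat pairs are therefore exactly the pairs with $x\in\mathcal X$ and $w$ a unit vector of $\mathcal S$.

***Wasserstein distance & Markov processes:*** We write $\mathcal W_p$ for the Wasserstein distance of order $p$. The law of $X_n$ given $X_0=x$ is $P_x^{(n)}$, and $\mu_n(x,\cdot)=\frac1n\sum_{k<n}P_x^{(k)}$ is the mean occupation measure. We use the Krylov–Bogolyubov theorem: for a Feller chain on a compact space, every weak limit point of the Cesàro averages of its laws is invariant.

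## III. Learning Dynamics

The feedback in (SPG) is $V_n=V(X_n,\omega_n)$, where $V$ is jointly measurable and the $\omega_n$ are i.i.d. and independent of $X_0$. We set $\mathcal F_n=\sigma(X_0,\omega_0,\dots,\omega_{n-1})$.

***Assumption 1:*** There are $\sigma,\ell>0$ such that, for all $x,y\in\mathcal X$, we have $\mathbb E V(x,\omega)=v(x)$, $\mathbb E|V(x,\omega)|^2\le\sigma^2$, and

$$\mathbb E|V(x,\omega)-V(y,\omega)|^2\le\ell\,\langle v(x)-v(y),y-x\rangle.\tag{5}$$

Conditions of this kind are standard [2], [13]. Inequality (5) holds for any cocoercive game with additive noise, and for sampled gradients of concave $\ell$-smooth potentials on $\mathbb R^d$. By Jensen's inequality, it implies (1) and $\|V(x,\omega)-V(y,\omega)\|\le\ell|x-y|$.

***Assumption 2:*** Every flat pair $(x,w)$ satisfies:

(a) $\langle v(y)-v(y'),w\rangle=o(|y-y'|)$ as $y,y'\to x$ in $\mathcal X$;

(b) if $x\in\mathcal X^*$, then $\langle V(x,\omega),w\rangle$ is not almost surely zero.

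Part (a) is automatic under (2). By (4), it is also automatic when $v$ is $C^1$. In the latter case, Assumption 2 says exactly that

$$\mathbb E\big[V(x,\omega)V(x,\omega)^\top\big]-\tfrac12\big(J(x)+J(x)^\top\big)\succ0\quad\text{for all }x\in\mathcal X^*.$$

A nonsingular noise covariance at the equilibria is therefore enough.

The hypotheses of [1] imply both assumptions. There, the game is $\lambda$-strongly monotone, so it has no flat pairs. Moreover, each player's feedback satisfies $\mathbb E|V_i(x,\omega)-V_i(y,\omega)|^2\le L|x-y|^2$, which gives (5) with $\ell=NL/\lambda$. Our $\sigma^2$ corresponds to their $N\sigma^2$.

***Markovian structure of (SPG):*** Put $F(x,\omega)=\Pi(x+\gamma V(x,\omega))$ and $\zeta(x,\omega)=x+\gamma V(x,\omega)-F(x,\omega)$. With $\zeta_n=\zeta(X_n,\omega_n)$,

$$X_{n+1}=X_n+\gamma V_n-\zeta_n,\qquad \zeta_n\in\mathrm{NC}(X_{n+1}),\qquad \max\{|\zeta_n|,|X_{n+1}-X_n|\}\le\gamma|V_n|.\tag{6}$$

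Firm nonexpansiveness of $\Pi$, together with (5), yields

$$\|F(x,\omega)-F(y,\omega)\|^2+\|\zeta(x,\omega)-\zeta(y,\omega)\|^2+\gamma(2-\gamma\ell)\langle v(x)-v(y),y-x\rangle\le|x-y|^2.\tag{7}$$

We will also use the bound

$$|X_{n+1}-x^*|^2\le|X_n-x^*|^2+2\gamma\langle V_n,X_n-x^*\rangle+\gamma^2|V_n|^2.\tag{8}$$

Let $X^x_n$ denote the chain started at $x$, with the same noise for all $x$. We say that (SPG) *contracts at rate* $\beta>0$ if

$$\mathbb E|X_n^x-X_n^y|^2\le2e^{-\beta n}|x-y|^2\quad\text{for all }x,y\in\mathcal X,\ n\ge0.\tag{9}$$

The *relaxation time* is the reciprocal of the best such rate.

## IV. Analysis and Main Results

### A. Existence, uniqueness and geometric convergence

**Theorem 1.** *Under Assumptions 1 and 2, there is $\gamma_0>0$ such that, for every $\gamma\in(0,\gamma_0)$, (SPG) contracts at some rate $\beta=\beta(\gamma)>0$. It then has a unique invariant probability measure $\mu$, and for all $x\in\mathcal X$ and $n\ge1$,*

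$$\mathcal W_2(P_x^{(n)},\mu)\le\sqrt2\,De^{-\beta n/2},\qquad \mathcal W_1(\mu_n(x,\cdot),\mu)\le\frac{\sqrt2\,D}{n(1-e^{-\beta/2})}.\tag{10}$$

*For $r>0$, let $\phi_r=\inf\{\phi(x):\operatorname{dist}(x,\mathcal X^*)\ge r\}>0$. Then*

$$\mu\{x:\operatorname{dist}(x,\mathcal X^*)\ge r\}\le\frac{\gamma\sigma^2}{2\phi_r}.\tag{11}$$

*If the game is $\lambda$-strongly monotone, one can take $\gamma_0=2/\ell$ and replace $e^{-\beta}$ by $1-\gamma\lambda(2-\gamma\ell)$, and $\phi_r\ge\lambda r^2$.*

With $\ell=NL/\lambda$, the last sentence gives the range $\gamma<2\lambda/(NL)$ and the factor $1-2\gamma\lambda+\gamma^2NL$ of [1].

The proof rests on three propositions, in which we assume $\gamma\le1/\ell$. The first one differentiates the dynamics with respect to the initial state.

Given $x\ne y$, let $w=(y-x)/|y-x|$ and start the chain at $x+tw$, for $0<t<|y-x|$. By (5)–(7), the variables $X_n$, $V_n$, $v(X_n)$ and $\zeta_n$ are Lipschitz functions of $t$ with values in $L^2$. A Lipschitz curve in a Hilbert space is differentiable almost everywhere and is the integral of its derivative [14, Ch. 5].

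At any $t$ where all these curves are differentiable, denote their derivatives by $Z_n$, $B_n$, $b_n$ and $R_n$, respectively. We call this family, together with the chain started at $x+tw$, a *tangent process*. Note that $Z_0=w$, and that $Z_n$ and $b_n$ are $\mathcal F_n$-measurable. We put $q_n=-\langle b_n,Z_n\rangle$.

**Proposition 1.** *Every tangent process satisfies, almost surely:*

*(i) $Z_{n+1}=Z_n+\gamma B_n-R_n$, $\ \mathbb E[B_n\mid\mathcal F_n]=b_n$, and $|b_n|^2\le\mathbb E[|B_n|^2\mid\mathcal F_n]\le\ell q_n$.*

*(ii) $(X_n,Z_n,b_n)\in\mathcal T$ and $Z_n\perp\mathrm{NC}(X_n)$. If $\mathcal X$ is a polytope, then also $R_n\in\operatorname{span}\mathrm{NC}(X_{n+1})$.*

*Moreover, for every integer $M\ge1$,*

$$\sum_{n<M}\mathbb E\big[\gamma q_n+|R_n|^2\big]\le\delta:=1-\mathbb E|Z_M|^2.\tag{12}$$

*If $\delta\ge\delta_0$ for all tangent processes, where $\delta_0\in(0,\frac12]$, then (SPG) contracts at rate $\delta_0/M$.*

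*Proof.* Apply (5)–(7) and unbiasedness, conditionally on $\mathcal F_n$, to the chains with parameters $t$ and $t+h$. Passing to the $L^2$ limits of the difference quotients gives (i), and

$$\mathbb E|Z_{n+1}|^2+\mathbb E[\gamma q_n+|R_n|^2]\le\mathbb E|Z_n|^2.$$

Summing over $n<M$ gives (12).

For (ii), choose $h_k\downarrow0$ so that all difference quotients with increments $\pm h_k$ converge almost surely. Membership in $\mathcal T$ then holds by definition. Every $p\in\mathrm{NC}(X_n(t))$ satisfies $\langle p,X_n(t\pm h_k)-X_n(t)\rangle\le0$, so $\pm\langle p,Z_n\rangle\le0$. In a polytope, $\mathrm{NC}(X_{n+1}(t+h_k))\subset\mathrm{NC}(X_{n+1}(t))$ for large $k$, which gives the claim on $R_n$.

Finally, integrating over $t$ gives $\|X_M^x-X_M^y\|\le\sqrt{1-\delta_0}\,|x-y|$. By the Markov property and (7), the left side of (9) is at most $(1-\delta_0)^{\lfloor n/M\rfloor}|x-y|^2\le2e^{-\delta_0n/M}|x-y|^2$. ■

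The second proposition makes Assumption 2 uniform. Define

$$m(x,w)=\mathbb E|\langle V(x,\omega)-v(x),w\rangle|,$$

which is continuous because $V$ is Lipschitz in mean square.

**Proposition 2.** *There is $\kappa>0$, and for each $\varepsilon>0$ there is $K_\varepsilon<\infty$, such that for all $(x,z,b)\in\mathcal T$, all $y\in\mathcal X$ and all unit vectors $w$,*

$$|\langle v(x),w\rangle|+m(x,w)+|b|+|z-w|+\phi(x)\ge\kappa,\tag{13}$$

$$|\langle v(y)-v(x),w\rangle|\le|y-x|\,\big[\varepsilon+K_\varepsilon(|b|+|z-w|+|y-x|)\big].\tag{14}$$

*Proof.* If (13) fails for every $\kappa$, all five terms tend to zero along some sequence. A subsequence of $(x,w)$ then converges to a flat pair with $x\in\mathcal X^*$ and $\langle V(x,\omega),w\rangle=0$ almost surely. This contradicts Assumption 2(b).

Now fix $\varepsilon$, and suppose that (14) fails with $K_\varepsilon=k$ at $(x_k,z_k,b_k,y_k,w_k)$, for every $k$. Since $v$ is $\ell$-Lipschitz, $|b_k|+|z_k-w_k|+|y_k-x_k|\le\ell/k$. Along a subsequence, $(x_k,w_k)$ therefore tends to a flat pair $(x,w)$, and $y_k\to x$. But

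$$|\langle v(y_k)-v(x_k),w\rangle|>(\varepsilon-\ell|w_k-w|)\,|y_k-x_k|,$$

which contradicts Assumption 2(a). ■

We next tilt the noise. Fix a deterministic $X_0$, a unit vector $w$, a number $\theta\in(0,1]$ and an integer $M\ge1/\gamma$. Let $g(x)=\langle v(x),w\rangle$, and let $s(x,\omega)$ be the sign of $\langle V(x,\omega)-v(x),w\rangle$. The function $\psi(x,\omega)=\frac12\big(s(x,\omega)-\mathbb E s(x,\cdot)\big)$ satisfies

$$|\psi|\le1,\qquad \mathbb E\psi(x,\omega)=0,\qquad \mathbb E[\psi(x,\omega)\langle V(x,\omega),w\rangle]=\tfrac12m(x,w).$$

Define the probability measure $\mathbb Q$ by

$$\frac{d\mathbb Q}{d\mathbb P}=\mathcal L=\prod_{n<M}\big(1+\theta\psi(X_n,\omega_n)\big),\qquad\text{and put }\Lambda=e^{\theta^2M/2}.$$

Each factor lies in $[0,2]$ and has conditional second moment at most $1+\theta^2$. Hence $\|\mathcal L\|\le\Lambda$ and $\|\mathcal LV_n\|\le2\sigma\Lambda$ for $n<M$. By Cauchy–Schwarz, any random variable $Y$ satisfies

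$$\mathbb E_{\mathbb Q}|Y|\le\Lambda\|Y\|,\qquad \mathbb E_{\mathbb Q}\big[|V_n||Y|\big]\le2\sigma\Lambda\|Y\|.\tag{15}$$

Under $\mathbb Q$, the conditional law of $\omega_n$ given $\mathcal F_n$ has density $1+\theta\psi(X_n,\cdot)$ with respect to its original law. Therefore

$$\mathbb E_{\mathbb Q}[\langle V_n,w\rangle\mid\mathcal F_n]=g(X_n)+\tfrac\theta2m(X_n,w).\tag{16}$$

Likewise, $\mathbb E_{\mathbb Q}|V_n|^2\le2\sigma^2$ and $|\mathbb E_{\mathbb Q}[V_n\mid\mathcal F_n]-v(X_n)|\le\theta\sigma$. Summing (8) then gives

$$\frac1M\sum_{n<M}\mathbb E_{\mathbb Q}\phi(X_n)\le\frac{D^2}{2\gamma M}+\theta\sigma D+\gamma\sigma^2.\tag{17}$$

Reversing the segment that defines a tangent process changes the sign of $Z_0$ and preserves $\delta$. To bound $\delta$ from below, we may thus assume $\langle v(X_0),Z_0\rangle\ge0$. The following is the key estimate.

**Proposition 3.** *Consider a tangent process with $\langle v(X_0),Z_0\rangle\ge0$, and tilt the noise in the direction $w=Z_0$. Put*

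$$\alpha=\Lambda\sqrt{M\delta},\qquad \Delta=\max_{n<M}\mathbb E_{\mathbb Q}|g(X_n)-g(X_0)|.$$

*There is $C_0\ge1$, depending only on $\kappa$, $D$ and $\sigma$, such that*

$$1\le C_0\Big[\theta+\gamma+\frac1\theta\Big(\frac1{\gamma M}+\alpha+\Delta\Big)\Big].\tag{18}$$

*Proof.* Let $\Gamma=\sum_{n<M}|Z_{n+1}-Z_n|$, so that $|Z_n-w|\le\Gamma$ for $n\le M$. Since $\gamma\ell\le1$, Proposition 1(i) gives $\mathbb E|Z_{n+1}-Z_n|^2\le2\,\mathbb E[\gamma q_n+|R_n|^2]$. By (12) and Cauchy–Schwarz,

$$\|\Gamma\|\le\sqrt{2M\delta},\qquad \gamma\sum_{n<M}\|b_n\|\le\gamma\sum_{n<M}\big\|\sqrt{\ell q_n}\big\|\le\sqrt{M\delta}.\tag{19}$$

We bound the average

$$H=\frac1M\sum_{n<M}\mathbb E_{\mathbb Q}\big[|g(X_n)|+m(X_n,w)\big]$$

from both sides. Apply (13) to $(X_n,Z_n,b_n)$, and use (15), (17), (19) and $1/M\le\gamma$. This yields

$$H\ge\kappa-3\alpha-\frac{D^2}{2\gamma M}-\theta\sigma D-\gamma\sigma^2.$$

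For the upper bound, note that $\zeta_n\perp Z_{n+1}$ by Proposition 1(ii). Hence $|\langle\zeta_n,w\rangle|\le\gamma|V_n|\Gamma$, and so $\mathbb E_{\mathbb Q}|\langle\zeta_n,w\rangle|\le3\gamma\sigma\alpha$. Since $g(X_0)\ge0$, we also have

$$g(X_n)\ge\tfrac\theta2|g(X_n)|-2|g(X_n)-g(X_0)|.$$

Summing (6) and using (16), we obtain

$$D\ge\mathbb E_{\mathbb Q}\langle X_M-X_0,w\rangle\ge\gamma M\Big[\frac\theta2H-2\Delta-3\sigma\alpha\Big].$$

The two bounds on $H$ give (18). ■

*Proof of Theorem 1.* Take $\theta=1/(8C_0)$, $T=64C_0^2$, $\gamma\le\min\{\theta,1/\ell\}$ and $M=\lceil T/\gamma\rceil$. Then $T\le\gamma M\le2T$. Each of $C_0\theta$, $C_0\gamma$ and $C_0/(\theta\gamma M)$ is at most $1/8$, so (18) gives

$$\alpha+\Delta\ge5/T.$$

On the other hand, apply (14) to consecutive iterates. With (6), (15) and (19), this gives

$$\begin{aligned}\Delta&\le\sum_{n<M}\mathbb E_{\mathbb Q}\Big[\gamma|V_n|\big(\varepsilon+K_\varepsilon(|b_n|+\Gamma+\gamma|V_n|)\big)\Big]\\&\le4T\sigma\varepsilon+K_\varepsilon T(8\sigma\alpha+4\sigma^2\gamma).\end{aligned}$$

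Choose $\varepsilon=1/(4T^2\sigma)$. Then choose $\gamma_0\le\min\{\theta,1/\ell\}$ with $4K_\varepsilon T^2\sigma^2\gamma_0\le1$. For $\gamma<\gamma_0$, the last two displays imply

$$\alpha\ge\alpha_0:=\frac{3}{T(1+8K_\varepsilon T\sigma)}.$$

Thus $\delta\ge\alpha_0^2/(\Lambda^2M)$ for every tangent process, and Proposition 1 gives (9). In the strongly monotone case, (7) gives the stated factor directly for every $\gamma<2/\ell$, and (3) gives $\phi_r\ge\lambda r^2$.

By (9), some power of the transition kernel is a strict contraction for the complete metric $\mathcal W_2$. The kernel therefore has a unique fixed point $\mu$. Integrating (9) over $y\sim\mu$ gives the first bound in (10). The second follows from the convexity of $\mathcal W_1$ and $\mathcal W_1\le\mathcal W_2$. Finally, taking expectations in (8) with $X_0\sim\mu$ gives $\int\phi\,d\mu\le\gamma\sigma^2/2$, and Markov's inequality gives (11). ■

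### B. Rate of convergence to the invariant measure

The rate obtained above can be exponentially small in $1/\gamma$. A tilt of size $\theta\asymp\gamma$ over $\gamma^{-2}$ steps has bounded cost $\Lambda$, and it leads to polynomial rates.

**Theorem 2.** *Under Assumptions 1 and 2, the following hold for all sufficiently small $\gamma$, with constants $c,C>0$ independent of $\gamma$.*

*(i) If $v$ is $C^2$ with Lipschitz second derivative and $\sup_x\mathbb E|V(x,\omega)|^3<\infty$, then (SPG) contracts at rate $c\gamma^6$.*

*(ii) If $\mathcal X$ is a polytope and (2) holds, then (SPG) contracts at rate $c\gamma^2$.*

*(iii) If the game has more than one equilibrium, every contraction rate is at most $C\gamma^2$.*

In case (ii), a game with several equilibria thus has relaxation time $\Theta(\gamma^{-2})$.

*Proof.* In parts (i) and (ii), we take $M=\lceil\gamma^{-2}\rceil$ and $\theta=T\gamma$, with a constant $T\ge1$ to be chosen. For $\gamma\le\min\{1/T,1/\ell\}$, we have $M\le2\gamma^{-2}$ and $\Lambda\le e^{T^2}$.

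*Part (i).* We work in the setting of Proposition 3 and improve the bound on $\Delta$. Put $G_n=\langle v(X_n),Z_n\rangle$, $J_n=J(X_n)$ and $h_n=X_{n+1}-X_n$. By the trapezoidal rule, there is a constant $C_v$ such that

$$\big|v(X_{n+1})-v(X_n)-\tfrac12(J_n+J_{n+1})h_n\big|\le C_v|h_n|^3.$$

Since $b_n=J_nZ_n$, inequality (4) gives

$$|J_n^\top Z_n|\le\sqrt{\ell q_n},\qquad |J_{n+1}^\top Z_n|\le\sqrt{\ell q_{n+1}}+\ell|Z_{n+1}-Z_n|.$$

Write $G_{n+1}-G_n=\langle v(X_{n+1}),Z_{n+1}-Z_n\rangle+\langle v(X_{n+1})-v(X_n),Z_n\rangle$. Using $|v|\le\sigma$ and $|h_n|\le\min\{D,\gamma|V_n|\}$, we get

$$\begin{aligned}|G_{n+1}-G_n|\le{}&(\sigma+\ell D)|Z_{n+1}-Z_n|+\tfrac\gamma2|V_n|\big(\sqrt{\ell q_n}+\sqrt{\ell q_{n+1}}\big)\\&+C_v\gamma^3|V_n|^3|Z_n|.\end{aligned}$$

Sum over $n\le M-2$ and take $\mathbb Q$-expectations. By (15) and (19), the first two terms contribute at most $(\sqrt2(\sigma+\ell D)+2\sigma)\alpha$. Conditioning on $\mathcal F_n$ shows that the third contributes at most

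$$2C_v\gamma^3M(1+\sqrt2\alpha)\sup_x\mathbb E|V(x,\omega)|^3.$$

Also, $G_0=g(X_0)$ and $|g(X_n)-G_n|\le\sigma\Gamma$. Since $\gamma^3M\le2\gamma\le2$, it follows that $\Delta\le C_1(\alpha+\gamma)$, with $C_1$ independent of $T$, of $\gamma$ and of the tangent process.

Now choose $T=4C_0(1+C_1)$. As $1/(\gamma M)\le\gamma$, inequality (18) gives

$$1\le C_0(T+1)\gamma+\frac14+\frac{\alpha}{4\gamma}.$$

For small $\gamma$ this forces $\alpha\ge2\gamma$, and hence $\delta\ge2e^{-2T^2}\gamma^4$. Proposition 1 gives the rate $e^{-2T^2}\gamma^6$.

*Part (ii).* By Proposition 1, it suffices to bound $\delta$ below by a positive constant, uniformly over small $\gamma$ and over tangent processes. Suppose this is impossible. Then there is a sequence of step-sizes and tangent processes along which $\gamma\to0$, $\delta\to0$ and $Z_0\to z$, for some unit vector $z$. All limits below are taken along this sequence.

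Let $p_j$ be the unit normals of the facets of $\mathcal X$. Call a facet *transverse* if $\langle p_j,z\rangle\ne0$, and let $\eta>0$ be the minimum of $|\langle p_j,z\rangle|$ over transverse facets. Let $\tau$ be the first time that $X_n$ lies on a transverse facet. Since $Z_0\perp\mathrm{NC}(X_0)$, we have $\tau\ge1$ once $|Z_0-z|<\eta$.

*Step 1: A bound on the probability of hitting a transverse facet.* Put $\tilde Z_n=Z_n+\gamma B_n$. If $n+1<\tau$, then $R_n$ is orthogonal to both $Z_{n+1}$ and $z$, by Proposition 1(ii). In that case, $|Z_{n+1}-z|\le|\tilde Z_n-z|$. For $1\le k\le M$, the vector $U_k=\tilde Z_{(\tau\wedge k)-1}-z$ therefore satisfies

$$|U_k|^2\le|Z_0-z|^2+\sum_{n<k}\mathbb 1\{n<\tau\}\big(|\tilde Z_n-z|^2-|Z_n-z|^2\big).$$

By Proposition 1(i), the difference in parentheses has conditional mean at most $-2\gamma\langle b_n,z\rangle$ given $\mathcal F_n$. Hence

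$$\mathbb E|U_k|^2\le\chi_k:=|Z_0-z|^2+2\gamma\sum_{n<k}\mathbb E|\langle b_n,z\rangle|.$$

On $\{\tau\le k\}$, the vector $Z_\tau=z+U_k-R_{\tau-1}$ is orthogonal to a transverse normal, so $\eta\le|U_k|+|R_{\tau-1}|$. On $\{\tau>k\}$, we have $|Z_k-z|\le|U_k|$. With (12), these facts give

$$\eta^2\,\mathbb P(\tau\le k)\le2\chi_k+2\delta,\qquad \mathbb E\big[|Z_k-z|^2\,\mathbb 1\{\tau>k\}\big]\le\chi_k.\tag{20}$$

*Step 2: The vector $z$ lies in $\mathcal S$.* Let $k_0=\lceil1/\gamma\rceil$. By (12) and Cauchy–Schwarz, $\gamma\sum_{n<k_0}\mathbb E|b_n|\le\sqrt{2\ell\delta}$, so $\chi_{k_0}\to0$. By (20), $Z_k\to z$ in probability, uniformly over $k\le k_0$.

By (2) and (12), some $k<k_0$ satisfies $\lambda\,\mathbb E\operatorname{dist}(Z_k,\mathcal S)^2\le\mathbb E q_k\le\delta$. Therefore $z\in\mathcal S$.

It follows that $\langle b_n,z\rangle=0$ for all $n$. Thus $\chi_M\to0$, and (20) gives $\mathbb P(\tau\le M)\to0$.

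*Step 3: The contradiction.* By (2), the function $\langle v,z\rangle$ is constant. Choose $w=\pm z$ so that $g\ge0$, and tilt the noise in the direction $w$. Since $\Lambda$ is bounded, (15) gives $\mathbb Q(\tau\le M)\to0$.

Every pair $(x,w)$ is flat, so (13) gives $g+m(x,w)\ge\kappa-\phi(x)$. Among the indices $n<\tau\wedge M$, only the last can have $\langle\zeta_n,w\rangle\ne0$. Moreover,

$$\mathbb E_{\mathbb Q}\max_{n<M}|\zeta_n|\le\gamma\sigma\sqrt{2M}\le2\sigma.$$

Summing (6) up to time $\tau\wedge M$ and using (16), we find

$$D+2\sigma\ge\frac{\gamma\theta M}{2}\Big[\kappa\,\mathbb Q(\tau>M)-\frac1M\sum_{n<M}\mathbb E_{\mathbb Q}\phi(X_n)\Big].$$

By (17), the right side tends to $T\kappa/2$. This is a contradiction for $T>2(D+2\sigma)/\kappa$.

*Part (iii).* Let $x,y$ be equilibria at distance $r>0$. Inequality (8) holds for any equilibrium, so $\mathbb E|X_n^x-x|^2\le n\gamma^2\sigma^2$, and likewise for $y$. Hence

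$$\mathcal W_2(P_x^{(n)},P_y^{(n)})\ge r-2\gamma\sigma\sqrt n\ge r/2\quad\text{for }n=\big\lfloor r^2/(16\gamma^2\sigma^2)\big\rfloor.$$

Comparing with (9) gives $\beta n\le\log8$. ■

### C. Uniqueness for generic payoffs

We finally drop Assumption 2 and allow every $\gamma<2/\ell$. For $a=(a_1,\dots,a_N)\in\mathbb R^d$, consider the game with payoffs $u_i(x)+\langle a_i,x_i\rangle$ and feedback $V+a$. It still satisfies (5) and (7).

**Theorem 3.** *Let Assumption 1 hold and fix $\gamma\in(0,2/\ell)$. For Lebesgue-almost every $a$, (SPG) in the perturbed game has a unique invariant probability measure $\mu$, and $\mathcal W_2(P_x^{(n)},\mu)\to0$ for every $x\in\mathcal X$.*

The proof shows that the stationary mean depends monotonically on $a$, up to a linear term. It then uses the rigidity of stationary couplings of averaged maps, an idea that also underlies [7].

*Proof.* Run two chains with parameters $a,a'$ and common noise. Each chain, and the pair, is Feller because $V$ is continuous in mean square. Let $\mathcal M(a)\neq\varnothing$ be the set of means of the invariant measures with parameter $a$.

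Take invariant measures $\mu,\mu'$ for $a,a'$. Starting the pair from $\mu\otimes\mu'$, the Krylov–Bogolyubov theorem gives an invariant law with these marginals. Let $(X,Y)$ have this law, independently of $\omega$. Put $h=a-a'$ and $U=V(X,\omega)-V(Y,\omega)$. Stationarity, nonexpansiveness of $\Pi$ and (5) give

$$\begin{aligned}0&\le2\langle\mathbb E[X-Y],h\rangle+\mathbb E\Big[\gamma|U+h|^2-\frac2\ell|U|^2\Big]\\&\le2\langle\mathbb E[X-Y],h\rangle+\frac{2\gamma}{2-\gamma\ell}|h|^2,\end{aligned}$$

where the last step maximizes over $U$. Thus $a\mapsto\mathcal M(a)+\frac{\gamma}{2-\gamma\ell}a$ is a monotone set-valued map in the usual, increasing sense. Any such map on $\mathbb R^d$ takes at most one value outside a Lebesgue-null set [15].

Fix $a$ outside this set, and let $\pi$ be any invariant law of the pair with $a'=a$. Integrating (7) against $\pi$ and using (5) shows that $\zeta(X,\omega)=\zeta(Y,\omega)$ and $V(X,\omega)=V(Y,\omega)$ almost surely. The difference $X_n-Y_n$ is therefore constant in time.

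Suppose $\pi$ is not carried by the diagonal. Then some event $\{\langle X-Y,w\rangle>0\}$ has positive probability. Conditioning on it gives another invariant law of the pair. Its marginals are invariant measures with different means, which contradicts the choice of $a$.

Every invariant law of the pair is thus diagonal. Since any two invariant measures have an invariant coupling, uniqueness follows. Now start the pair from $X_0=x$ and $Y_0\sim\mu$. The sequence $\mathbb E|X_n-Y_n|^2$ is nonincreasing by (7), and its Cesàro means tend to zero by the Krylov–Bogolyubov theorem. Hence it tends to zero. ■

## V. Examples

***A continuum of equilibria with discrete noise:*** Let $N\ge2$ players choose $x_i\in[0,1]$, with common payoff $-\frac12(\sum_jx_j-1)^2$. Each player observes their gradient plus an independent uniform sign. Assumption 1 holds with $\ell=N$, and (2) holds with $\mathcal S=\{z:\sum_jz_j=0\}$. Assumption 2 holds because the noise covariance is the identity. The equilibria form a simplex. For small $\gamma$, the invariant measure is nevertheless unique, and the relaxation time is $\Theta(\gamma^{-2})$.

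***Assumption 2(b) cannot be dropped:*** In the same game with $N=2$, let both players receive the *same* additive noise, uniform on $\{\pm\frac12\}$. For $\gamma\le\frac12$ and $|t|\le\frac12$, the segment

$$\{x: x_1-x_2=t,\ |x_1+x_2-1|\le\tfrac12\}$$

is invariant. Each of these disjoint segments carries an invariant measure.

***The step-size restriction cannot be dropped:*** Consider one player on $[-2,2]$. Let $v$ be smooth, nonincreasing and $\frac32$-Lipschitz, with $v=1$ on $[-2,-\frac34]$ and $v=-1$ on $[\frac34,2]$. Let $V=v+\omega$, with $\omega$ a uniform sign. Both assumptions hold, with $\ell=\frac32$. Yet for $\gamma=1<2/\ell$, every set $\{t-1,t+1\}$ with $|t|\le\frac14$ is invariant. So one cannot always take $\gamma_0=2/\ell$ in Theorem 1, and the exceptional set in Theorem 3 can be nonempty.

## VI. Concluding remarks

In cocoercive games, compactness of the action space and noise along flat directions can replace strong monotonicity, even when the noise is discrete. The exponent $2$ in Theorem 2(ii) is optimal. We do not know the best exponent in Theorem 2(i), which lies between $2$ and $6$, and the constants in our bounds may be very small. It also remains open whether Assumption 2(a) is needed for uniqueness. Monotone games that are not cocoercive, such as bilinear zero-sum games, are not covered.
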